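\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\dS}{d_1(\bx,\Sigma_S)}

\title{Unequal Pools and the Entrywise Noise Amplification\\ of Nonnegative Sparse Recovery}
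\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pooled testing a nonnegative $S$-sparse vector of length $N$ is measured by a nonnegative matrix with $M$ rows and column sums at most one. We study the worst-case factor by which the largest error of a test is amplified into the largest error of an estimated entry. For $M\le N/2$ we prove that this factor is at least
$\frac16\max\{S/\sqrt M,\sqrt{S/\beta}\}$
for every matrix and decoder, where $\beta\ge1$ and no row sum exceeds $\beta N/M$. Pools of equal volume therefore cannot beat the order $\sqrt S$.

Our main result is that pools of very unequal volume can. If $N/M=S^{o(1)}$ and $M$ is at least a constant times $S\ln(eN/S)$, we attain the lower bound up to a factor $S^{o(1)}$ whenever the maximum above is at least $S^{1/4}$. In this regime, without a volume constraint, the optimal factor is $S^{1+o(1)}/\sqrt M$ for all $M\le S^{3/2}$. The matrices come from M\"obius inversion on the lattice of subspaces, and the decoder is a tuning-free linear program. A second construction, from the Hermitian surface, achieves $O_k(S^{4/9}\ln N)$ with $M\le N^{1/k}$ for any fixed $k$, once $N$ exceeds a sufficiently large power of $S$.
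\end{abstract}

\section{Introduction}
Nonnegativity can replace regularization in sparse recovery. For suitable matrices it is enough to minimize the residual over the nonnegative orthant, and no noise level has to be supplied \cite{KJ18}. Petersen, Bah and Jung \cite{PBJ20a} proved this for residuals in an arbitrary norm. For lossless expanders and the $\ell_1$-norm they recover an $S$-sparse $\bx\ge0$ from $\by=\bA\bx+\be$ with error $\norm{\bx-\bx^\#}_1\le C\norm{\be}_1$, using $O(S\ln(eN/S))$ measurements.

They propose this method for viral detection. There $x_n$ is the viral load of person $n$, and $A_{m,n}$ is the fraction of that person's specimen that goes into test $m$. The column sums are thus at most one, and the noise cannot be suppressed by scaling $\bA$. In this normalization their theorem says that pooling is as accurate as individual testing up to a constant, provided errors are summed over all persons and all tests.

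A diagnosis concerns one person, however, and the accuracy of an assay concerns one test. Individual testing gives $\norm{\bx-\bx^\#}_\infty\le\norm{\be}_\infty$, while the $\ell_1$ guarantee only gives $\norm{\bx-\bx^\#}_\infty\le CM\norm{\be}_\infty$. We ask how far this factor can be reduced if both the matrix and the decoder may be chosen freely.

\subsection{Our Contribution}
For $M\le N/2$ we prove two lower bounds on the factor. The first, of order $S/\sqrt M$, holds for all pooling matrices. The second, of order $\sqrt{S/\beta}$, holds if no pool contains more than $\beta N/M$ specimens' worth of material. Biregular designs have $\beta=1$, so for them the factor stays at order $\sqrt S$ or above, however large $M$ is.

We then show that this square-root barrier is caused by the equal volumes. Suppose that $N/M=S^{o(1)}$ and that $M$ is at least a constant times $S\ln(eN/S)$. We construct matrices for which the tuning-free decoder of \cite{PBJ20a}, with the $\ell_\infty$-norm, achieves
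\[
 S^{o(1)}\max\left\{S/\sqrt M,\ \sqrt{S/\beta},\ S^{1/4}\right\}.
\]
In this regime the optimal exponent is therefore determined whenever $M\le S^{3/2}$ or $\beta\le\sqrt S$. The pools are nested, and large pools are used with alternating signs to cancel the interference inside small pools.

The barrier can also be broken under strong compression. For every fixed $k$ and all $N$ beyond a power of $S$, we achieve $O_k(S^{4/9}\ln N)$ with at most $N^{1/k}$ tests. We do not know whether the exponents $1/4$ and $4/9$ can be lowered.

\subsection{Relations to Other Works}
We use the model, the decoder and the expander guarantee of \cite{PBJ20a}, which builds on \cite{KJ18,BGI08}. The explicit designs in the follow-up \cite{PBJ20b} have nonzero entries $1/(S+1)$, so their factor is at least $S+1$.

Entrywise errors and $\ell_p$ noise have been studied in other settings. Chen, Li, Tian and Zhu \cite{CLTZ26} show that Gaussian matrices need about $S^2$ rows for a uniform $\ell_\infty$ error of order $\norm{\bA^T\be}_\infty$. The works \cite{AGR15,GMM21} study restricted isometries in $\ell_p$ for finite $p$. Li and Wang \cite{LW21} treat bounded adversarial noise in quantitative group testing with binary signals. These works do not optimize under a constraint on the column sums. We know of no published lower bound for our factor that covers all pooling matrices, and of no construction below the order $\sqrt S$.

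Several of our tools are known. Certifying an $\ell_\infty$ error by an entrywise approximate left inverse is the approach of \cite{JN11,NNW14}. The lower bound combines it with Beck--Fiala rounding \cite{BF81} and the trace argument for perturbed identity matrices \cite{Wel74,Alo09}. The usual approximate inverses come from incoherent matrices \cite{KS64,DeV07}, whose columns cannot be very sparse \cite{NN13}. Ours come from the M\"obius function of the subspace lattice \cite{Rot64}, whose unusually large size is noted in the exercises of \cite[Chapter~3]{Sta12}. We apply it to the space of matrices over a finite field, as in \cite{Del78}. The lines on the Hermitian surface are classical \cite{BC66}. What is new is the use of these objects as pooling designs, and the resulting matching bounds.

\section{Preliminaries}
We write $[N]=\{1,\dots,N\}$ and $\R^N_+$ for the nonnegative orthant. The set of vectors with at most $S$ nonzero entries is $\Sigma_S$, and $\dS=\min_{\bz\in\Sigma_S}\norm{\bx-\bz}_1$. The columns of $\bA$ are $\ba_1,\dots,\ba_N$.

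\begin{Definition}
A matrix $\bA\in[0,1]^{M\times N}$ is a \emph{pooling matrix} if its column sums are at most one. For $\beta\ge1$ it is \emph{$\beta$-balanced} if its row sums are at most $\beta N/M$. Its \emph{amplification} $K_S(\bA)$ is the infimum of all $K$ for which some map $\Delta:\R^M\to\R^N$ obeys
\[
 \norm{\Delta(\bA\bx+\be)-\bx}_\infty\le K\norm{\be}_\infty
 \quad\text{for all }\bx\in\Sigma_S\cap\R_+^N\text{ and }\be\in\R^M.
\]
\end{Definition}
Every pooling matrix is $M$-balanced, so $\beta=M$ imposes no constraint. Our upper bounds use the non-negative least residual of \cite{PBJ20a} for the $\ell_\infty$-norm, that is, the linear program
\begin{equation}\tag{NNLR}
 \bx^\#\in\operatorname*{argmin}_{\bz\ge0}\norm{\bA\bz-\by}_\infty .
\end{equation}
Every $\bx\ge0$ is feasible, so every minimizer satisfies
\begin{equation}\label{eq:res}
 \norm{\bA(\bx^\#-\bx)}_\infty\le2\norm{\bA\bx-\by}_\infty .
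\end{equation}

We call $\bE$ a \emph{$D$-left regular matrix} if each column has exactly $D$ nonzero entries, all equal to $1/D$. It is a \emph{$(2S,D,\theta)$-lossless expander} if any $s\le2S$ columns together meet at least $(1-\theta)Ds$ rows.

\begin{Theorem}[{\cite[Section~13.2]{FR13} and \cite[Corollary~3.6]{PBJ20a}}]\label{thm:exp}
There is an absolute constant $C_0\ge1$ such that for $1\le S\le N/2$ there is a $(2S,D,\frac1{10})$-lossless expander with $N$ columns, at most $C_0S\ln(eN/S)$ rows and $D\le C_0\ln(eN/S)$. Every $(2S,D,\frac1{10})$-lossless expander $\bE$ obeys
\[
 \norm{\bz-\bx}_1\le4\,\dS+14\norm{\bE(\bz-\bx)}_1\quad\text{for all }\bx,\bz\in\R^N_+ .
\]
\end{Theorem}
The inequality is the cited corollary for $\theta=\frac1{10}$ and the observation $\bE\bz$, for which $\bz$ is a minimizer.

\section{Main Results}
We begin with the limits that apply to every design.

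\begin{Theorem}[Lower Bound]\label{thm:low}
Let $2\le S\le N$ and $M\le N/2$, and let $\bA\in[0,1]^{M\times N}$ be a $\beta$-balanced pooling matrix. Then
\[
 K_S(\bA)\ge K_0:=\frac16\max\left\{\frac S{\sqrt M},\sqrt{\frac S\beta}\right\}.
\]
Moreover, there is a $\bv\in\Sigma_S$ with $\norm{\bv}_\infty=1$ and $\norm{\bA\bv}_\infty\le1/K_0$.
\end{Theorem}
We prove this in Subsection~\ref{sub:low}. The next theorem is our main result and is proved in Subsection~\ref{sub:sub}.

\begin{Theorem}[Subspace Recovery Guarantee]\label{thm:main}
There are absolute constants $C_1,C_2$ with the following property. Let $2\le S\le N/2$, $\beta\ge1$ and $C_1S\ln(eN/S)\le M\le N/2$. Set
\[
 K=\max\left\{\frac S{\sqrt M},\sqrt{\frac S\beta},S^{1/4}\right\},\qquad
 \Lambda=\exp\left(C_2\sqrt{\ln\frac{SN}M\,\ln\frac NM}\right).
\]
There is a $\beta$-balanced pooling matrix $\bA\in[0,1]^{M\times N}$ such that, for all $\bx\in\R^N_+$ and $\by\in\R^M$, every minimizer of \textup{(NNLR)} satisfies
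\[
 \norm{\bx-\bx^\#}_\infty\le\Lambda K\left(\frac{\dS}S+\norm{\bA\bx-\by}_\infty\right).
\]
\end{Theorem}

\begin{Corollary}[Optimal Exponent]\label{cor:exp}
Fix $a>1$ and $b\ge0$ with $a\le\frac32$ or $b\le\frac12$. Let $S\to\infty$ with $M=S^{a+o(1)}$, $1\le\beta=S^{b+o(1)}$ and $2\le N/M\le S^{o(1)}$. The infimum of $K_S(\bA)$ over all $\beta$-balanced $M\times N$ pooling matrices is
\[
 S^{\max\{1-a/2,\,(1-b)/2\}+o(1)}.
\]
For $1<a\le\frac32$, the infimum over all $M\times N$ pooling matrices is $S^{1-a/2+o(1)}$.
\end{Corollary}
\begin{proof}
For large $S$ the hypotheses of both theorems hold, and $\Lambda=S^{o(1)}$. The condition on $a$ and $b$ makes the displayed maximum at least $\frac14$, so the two bounds agree. For the last statement take $\beta=M$.
\end{proof}

The factor $\Lambda$ is no longer negligible when $N/M$ is a power of $S$. For strong compression we use a different geometry, treated in Subsection~\ref{sub:herm}.

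\begin{Theorem}[Hermitian Recovery Guarantee]\label{thm:herm}
For every integer $k\ge2$ there is a constant $C(k)$ with the following property. For all $S\ge2$ and $N\ge S^{C(k)}$ there is a pooling matrix with $N$ columns and $M\le N^{1/k}$ rows such that, for all $\bx\in\R^N_+$ and $\by\in\R^M$, every minimizer of \textup{(NNLR)} satisfies
\[
 \norm{\bx-\bx^\#}_\infty\le C(k)\,S^{4/9}\ln N\left(\frac{\dS}S+\norm{\bA\bx-\by}_\infty\right).
\]
\end{Theorem}
If $N$ is polynomial in $S$, this is smaller by a power of $S$ than the amplification of every $S^{o(1)}$-balanced matrix of the same size.

\subsection*{On Standard Designs}
For comparison we record two simple benchmarks, proved in Subsection~\ref{sub:bench}. The first shows that, with a number of tests of order $S\ln(eN/S)$, Theorem~\ref{thm:low} is tight up to powers of $\ln N$ at every compression ratio. The second concerns the random matrices used in \cite{PBJ20a}.

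\begin{Proposition}\label{prop:bench}
Let $2\le S\le N/2$.
\begin{itemize}
\item[(1)] There is a pooling matrix with $O(S\ln(eN/S))$ rows for which \textup{(NNLR)} achieves the amplification $O\big(\sqrt S\,\ln(eN/S)\ln N/\ln S\big)$.
\item[(2)] If $M\ge S$, $N>M^3$ and $\bA$ is a uniformly random $D$-left regular $M\times N$ matrix, then $K_S(\bA)\ge(S-1)/(25D)$ with probability at least $\frac45$.
\end{itemize}
\end{Proposition}

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
 Regime & $\beta=1$ & no volume constraint\\\hline
 $M=S^a$, $1<a\le\frac32$, $N/M=S^{o(1)}$ & $1/2$ & $1-a/2$\\
 $M=S^a$, $a>\frac32$, $N/M=S^{o(1)}$ & $1/2$ & at most $1/4$\\
 $M=N^{1/k}$, $N$ a large fixed power of $S$ & at least $1/2$ & at most $4/9$
\end{tabular}
\caption{The exponent of $S$ in the smallest possible amplification, for $M\le N/2$.}
\end{table}

\section{Pooling Matrices using Approximate Inverses}
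The lower and the upper bounds pass through the same certificate.

\begin{Definition}
A matrix $\bG$ with $N$ columns has a \emph{$(\gamma,\varepsilon)$-inverse} if for every $n\in[N]$ there is a vector $\bw_n$ with
\[
 \norm{\bw_n}_1\le\gamma,\qquad(\bG^T\bw_n)_n=1,\qquad|(\bG^T\bw_n)_j|\le\varepsilon\quad\text{for all }j\ne n.
\]
\end{Definition}

The following two propositions show that, up to a logarithm and some extra rows, the problem is to minimize $\gamma+\varepsilon S$. Their proofs are in Subsections~\ref{sub:low} and~\ref{sub:suff}.

\begin{Proposition}[Necessity]\label{prop:nec}
Let $S\ge2$, and let $\bA$ be a pooling matrix with $\norm{\bv}_\infty\le K\norm{\bA\bv}_\infty$ for all $\bv\in\Sigma_S$. Then $\bA$ has a $\big(K,\frac{2K}{S-1}\big)$-inverse.
\end{Proposition}

\begin{Proposition}[Sufficiency]\label{prop:suff}
Let $2\le S\le N/2$ and $L=\ln(eN/S)$. Let $\bG$ be a pooling matrix with $N$ columns and a $(\gamma,\varepsilon)$-inverse. One can append to $\frac13\bG$ at most $3C_0SL$ rows, each of sum at most $N/S$, so that the result $\bA$ is a pooling matrix and
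\[
 \norm{\bz-\bx}_\infty\le32\varepsilon\,\dS+(3\gamma+126C_0\varepsilon SL)\norm{\bA(\bz-\bx)}_\infty
 \quad\text{for all }\bx,\bz\in\R_+^N.
\]
\end{Proposition}

We build $\bG$ from several partitions of the population. Every class of every partition is one pool.

\begin{Lemma}\label{lem:part}
Let $h_i:[N]\to\Omega_i$ be finitely many maps into finite sets. Let $c_i\in\R$ and $b_i>0$ satisfy
\[
 \sum_ic_i=1,\qquad\sum_ib_i\le1,\qquad
 \Big|\sum_{i:\,h_i(n)=h_i(j)}c_i\Big|\le\varepsilon\quad\text{for all }n\ne j.
\]
For $\omega\in\Omega_i$ set $G_{(i,\omega),n}=b_i$ if $h_i(n)=\omega$, and $G_{(i,\omega),n}=0$ otherwise. Then $\bG$ is a pooling matrix with $\sum_i|\Omega_i|$ rows and a $\big(\sum_i|c_i|/b_i,\ \varepsilon\big)$-inverse.
\end{Lemma}
\begin{proof}
Each column sums to $\sum_ib_i$. Let $\bw_n$ have the entry $c_i/b_i$ in row $(i,h_i(n))$ for each $i$, and zeros elsewhere. Then $(\bG^T\bw_n)_j=\sum_{i:h_i(n)=h_i(j)}c_i$.
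\end{proof}

\subsection*{On the Signs of the Coefficients}
Suppose that all $c_i$ are nonnegative and no $h_i$ is injective. Then $c_i\le\varepsilon$ for all $i$. The Cauchy--Schwarz inequality gives $\gamma=\sum_ic_i/b_i\ge(\sum_i\sqrt{c_i})^2\ge1/\varepsilon$, and hence $\gamma+\varepsilon S\ge2\sqrt S$.

To do better we need coefficients much larger than $\varepsilon$. We therefore arrange that two persons who share a small pool also share many larger pools, whose coefficients cancel that of the small one. The subspace construction reaches $\gamma\approx\varepsilon^{-1/3}$ in this way, and the Hermitian construction reaches $\gamma\approx\varepsilon^{-4/5}$.

\section{Application for Viral Detection}
Suppose every test is accurate to within $\eta$. Individual testing then classifies everybody correctly as soon as all nonzero loads exceed $2\eta$. The lower bound applies to this classification task as well, even if every infected person has a large load.

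\begin{Corollary}[Limit of Detection]
In the setting of Theorem~\ref{thm:low}, let $\eta>0$. There are $\bx,\bx'\in\Sigma_S\cap\R^N_+$ with different supports and all nonzero entries at least $2K_0\eta$, and there is a $\by$ with $\norm{\bA\bx-\by}_\infty\le\eta$ and $\norm{\bA\bx'-\by}_\infty\le\eta$.
\end{Corollary}
\begin{proof}
Put $\tau=2K_0\eta$. Scale the vector of Theorem~\ref{thm:low} so that $v_n=\norm{\bv}_\infty=\tau$ for some $n$. Then $\norm{\bA\bv}_\infty\le2\eta$. Let $\bx'$ equal $2\tau$ on $\operatorname{supp}(\bv)\setminus\{n\}$ and zero elsewhere. Take $\bx=\bx'+\bv$ and $\by=\frac12\bA(\bx+\bx')$.
\end{proof}

A design that saves half of the tests thus needs $\Omega(S^2)$ tests to keep the detection limit of individual testing within a constant factor. This does not conflict with the suggestion in \cite[Section~5.3]{PBJ20a} that pooling may correct rare contaminations. It gives the price for the other noise component in that model, the small error present in every test.

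Our results concern worst-case noise, and they assume, as that model does, that the error of a test is additive. We impose the same error bound on pools of every volume. The constructions are asymptotic, and we make no claim about their performance at laboratory sizes.

\section{Appendix}
\subsection{Proof of the Lower Bound}\label{sub:low}
We use the rounding argument of Beck and Fiala \cite{BF81} with one additional constraint.

\begin{Lemma}\label{lem:round}
Let $\bB$ be a real matrix whose columns have $\ell_1$-norm at most one. Let $\bz\ge0$ have an integer sum of entries. Then there is a nonnegative integer vector $\bz'$ with the same sum and $\norm{\bB(\bz'-\bz)}_\infty\le2$.
\end{Lemma}
\begin{proof}
We change $\bz$ in steps. Let $J$ be the set of its currently non-integer coordinates, and call row $m$ active if $\sum_{j\in J}|B_{m,j}|>2$. If $J\neq\emptyset$, then $|J|\ge2$, because the sum is an integer. Fewer than $|J|/2$ rows are active. Preserving the sum and the values of all active rows therefore imposes fewer than $|J|/2+1\le|J|$ linear conditions. Choose a nonzero direction supported on $J$ that satisfies them, and move until a further coordinate becomes an integer. Repeat until $J=\emptyset$.

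Each coordinate stays between the two consecutive integers that enclosed it initially. A row does not change while it is active. From the first time it is inactive, it changes by at most $\sum_{j\in J}|B_{m,j}|\le2$ in total, where $J$ is taken at that time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Put $\varepsilon=2K/(S-1)$ and fix $n$. We claim that
\begin{equation}\label{eq:dual}
 u_n\le K\norm{\bA\bu}_\infty+\varepsilon\sum_{j\ne n}|u_j|\quad\text{for all }\bu\in\R^N.
\end{equation}
Let $\sigma=\sum_{j\ne n}|u_j|$. If $\sigma=0$, then $\bu\in\Sigma_S$ and the claim holds. Otherwise apply Lemma~\ref{lem:round} to the columns $\operatorname{sgn}(u_j)\ba_j$ and the numbers $z_j=(S-1)|u_j|/\sigma$, for $j\ne n$. Set $v_n=u_n$ and $v_j=\operatorname{sgn}(u_j)z'_j\sigma/(S-1)$ for $j\ne n$. The nonnegative integers $z_j'$ sum to $S-1$, so $\bv\in\Sigma_S$. Also $\norm{\bA(\bv-\bu)}_\infty\le2\sigma/(S-1)$. Now $u_n\le K\norm{\bA\bv}_\infty$ gives \eqref{eq:dual}.

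The right side of \eqref{eq:dual} is the support function of the compact convex set
\[
 \{\bA^T\bw+\bg:\ \norm{\bw}_1\le K,\ \norm{\bg}_\infty\le\varepsilon,\ g_n=0\}.
\]
By the separation theorem this set contains the $n$-th unit vector. The corresponding $\bw$ is the required $\bw_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Suppose that a decoder achieves the factor $K$, and let $\bv\in\Sigma_S$ have positive part $\bx$ and negative part $\bx'$. The observation $\frac12\bA(\bx+\bx')$ is at distance $\frac12\norm{\bA\bv}_\infty$ from both $\bA\bx$ and $\bA\bx'$. The triangle inequality gives
\begin{equation}\label{eq:sparse}
 \norm{\bv}_\infty\le K\norm{\bA\bv}_\infty\quad\text{for all }\bv\in\Sigma_S .
\end{equation}
The minimum of $\norm{\bA\bv}_\infty$ over $\bv\in\Sigma_S$ with $\norm{\bv}_\infty=1$ is attained. Both assertions thus follow once we show that \eqref{eq:sparse} implies $K\ge K_0$.

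By Proposition~\ref{prop:nec}, $\bA$ has a $(K,\varepsilon)$-inverse with $\varepsilon=4K/S$. Let $\bB$ be the $N\times N$ matrix with rows $\bw_n^T\bA$. It has trace $N$ and rank at most $M$. The trace is at most the sum of the singular values, so $N^2\le M\sum_{n,j}B_{n,j}^2$. Hence
\[
 \frac1N\sum_{n\ne j}B_{n,j}^2\ge\frac NM-1\ge\frac N{2M}.
\]
The left side is at most $N\varepsilon^2$, which gives $K\ge S/\sqrt{32M}$. Each row of $\bB$ has $\ell_1$-norm at most $K\beta N/M$, so the left side is also at most $\varepsilon K\beta N/M$. This gives $K\ge\sqrt{S/(8\beta)}$.
\end{proof}

\subsection{Proof of the Sufficiency of Approximate Inverses}\label{sub:suff}
\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Take the expander of Theorem~\ref{thm:exp}. As in \cite{GLR10}, split each row into as few rows as possible with disjoint supports of size at most $D\lceil N/S\rceil$. This adds at most $S$ rows, keeps the left degree and does not decrease the expansion. The resulting expander $\bE$ has row sums at most $2N/S$. Set
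\[
 \bA=\frac13\begin{pmatrix}S^{-1}\mathbf 1^T\\ \bE\\ \bG\end{pmatrix}.
\]
This is a pooling matrix, and the number and the sums of the appended rows are as stated.

Let $\bv=\bz-\bx$, $\delta=\norm{\bA\bv}_\infty$ and $d=\dS$. Let $T$ index $S$ largest entries of $\bx$. The columns in $T$ meet at most $SD$ rows of $\bE$, and on each of them $|(\bE\bv)_m|\le3\delta$. On every other row, $\bz\ge0$ gives $(\bE\bv)_m\ge-\sum_{j\notin T}E_{m,j}x_j$. The negative entries of $\bE\bv$ therefore have total absolute value at most $3SD\delta+d$. Since $\sum_m(\bE\bv)_m=\sum_jv_j\le3S\delta$, we obtain
\[
 \norm{\bE\bv}_1\le3S\delta+2(3SD\delta+d)\le9SD\delta+2d.
\]
Theorem~\ref{thm:exp} now yields $\norm{\bv}_1\le32d+126SD\delta$. Finally, for every $n$,
\[
 |v_n|\le|\langle\bw_n,\bG\bv\rangle|+\varepsilon\norm{\bv}_1\le3\gamma\delta+\varepsilon(32d+126SD\delta).
\]
The claim follows from $D\le C_0L$.
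\end{proof}

\subsection{Proof of the Subspace Recovery Guarantee}\label{sub:sub}
\begin{Lemma}\label{lem:sub}
Let $q$ be a prime power and $t\ge1$ an integer. Set
\[
 \gamma=16t^2q^{(2t+1)^2/24},\qquad\varepsilon=q^{-t(t-1)/2}.
\]
There is a pooling matrix with $q^{t^2}$ columns, at most $8q^{t^2-1}$ rows, row sums at most $4tq^{t(t+1)/2}/\gamma$ and a $(\gamma,\varepsilon)$-inverse.
\end{Lemma}
\begin{proof}
Let $V=\F_q^t$ and index the columns by the linear maps $X:V\to V$. For every subspace $U\ne V$, including $\{0\}$, let $h_U(X)=X|_U$. We apply Lemma~\ref{lem:part} to these maps.

\emph{Coefficients.} For a subspace $U$ of dimension $u$ put $\mu(U)=(-1)^uq^{u(u-1)/2}$. By the $q$-binomial theorem, every subspace $Z$ satisfies
\begin{equation}\label{eq:moeb}
 \sum_{U\subseteq Z}\mu(U)=\prod_{i=0}^{\dim Z-1}(1-q^i)=
 \begin{cases}1&\text{if }Z=\{0\},\\0&\text{otherwise.}\end{cases}
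\end{equation}
Set $c_U=-\mu(U)/\mu(V)$. Taking $Z=V$ shows that $\sum_{U\ne V}c_U=1$. If $X\ne X'$, then $Z=\ker(X-X')$ is a proper subspace, and $h_U(X)=h_U(X')$ holds exactly when $U\subseteq Z$. By \eqref{eq:moeb}, the sum of $c_U$ over these $U$ has absolute value at most $1/|\mu(V)|=\varepsilon$.

\emph{Rows.} For $1\le j\le t$, the number of subspaces of codimension $j$ is at most
\[
 q^{j(t-j)}\prod_{i\ge1}(1-q^{-i})^{-1}\le\nu_j:=4q^{j(t-j)}.
\]
For such a subspace, $h_U$ takes $q^{t(t-j)}$ values, each exactly $q^{tj}$ times, and $|c_U|=q^{-tj+j(j+1)/2}$. The number of rows is thus at most
\[
 \sum_{j=1}^t\nu_jq^{t(t-j)}=4q^{t^2}\sum_{j=1}^tq^{-j^2}\le8q^{t^2-1}.
\]

\emph{Weights.} For $U$ of codimension $j$ set $b_U=t\nu_j|c_U|/\gamma$. Each codimension contributes at most $\gamma/t$ to $\sum_U|c_U|/b_U$, so this sum is at most $\gamma$. Since $j(2t+1)-3j^2\le(2t+1)^2/12$ for all $j$, we also have
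\[
 \sum_Ub_U\le\frac{16t}\gamma\sum_{j=1}^tq^{2j(t-j)-tj+j(j+1)/2}
 =\frac{16t}\gamma\sum_{j=1}^tq^{(j(2t+1)-3j^2)/2}\le1.
\]
A row belonging to $U$ has the sum $b_Uq^{tj}=4tq^{tj-j(j-1)/2}/\gamma$. This is largest for $j=t$, which gives the stated bound.
\end{proof}

It remains to fit this matrix to given values of $S$, $M$, $N$ and $\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_1=\max\{64,6C_0\}$ and $R=N/M\ge2$. Put
\[
 N_*=(S/K)^2=\min\{M,\beta S,S^{3/2}\}\ge S,\qquad
 N_0=\min\{N,\lceil4C_1^2R^2N_*\rceil\}.
\]
Partition $[N]$ into blocks whose sizes lie in $[N_0,2N_0)$. Each block size $N_1$ satisfies
\begin{equation}\label{eq:block}
 N_*\le N_1\le16C_1^2R^2N_*\qquad\text{and}\qquad C_1S\ln(eN_1/S)\le N_1/R.
\end{equation}
The first statement follows from the definitions. If $N_0=N$, the second is a hypothesis of the theorem. Otherwise $N_1\ge4C_1^2R^2S$, and it follows from $\ln(eu)\le2\sqrt u$. In particular $N_1\ge64RS$.

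Fix a block. Let $q$ be the power of two with $32R\le q<64R$, and set $\lambda=\sqrt{\log_qN_1}\ge1$ and $t=\lfloor\lambda\rfloor$. We write $\lesssim$ for an inequality that holds up to a factor $q^{C\lambda}$, where $C$ is an absolute constant. Such a factor absorbs absolute constants, $t$, $R$ and $\ln N_1=\lambda^2\ln q$.

Place $\lceil N_1/q^{t^2}\rceil\le2N_1/q^{t^2}$ copies of the matrix of Lemma~\ref{lem:sub} along a diagonal, and delete columns until $N_1$ remain. This preserves the $(\gamma,\varepsilon)$-inverse and the bound on the row sums. The number of rows is at most $16N_1/q\le N_1/(2R)$. From $\lambda-1<t\le\lambda$, $q^{\lambda^2}=N_1$ and \eqref{eq:block} we get
\[
 \gamma\lesssim N_1^{1/6}\lesssim N_*^{1/6}\le S^{1/4}\le K,\qquad
 \varepsilon\lesssim N_1^{-1/2}\le\frac KS,\qquad
 4tq^{t(t+1)/2}\lesssim N_1^{1/2}\lesssim\frac SK .
\]
Multiply the matrix by $\min\{1,\gamma/K\}$ and call the result $\bG$. It has a $(\gamma',\varepsilon)$-inverse with $\gamma'=\max\{\gamma,K\}\lesssim K$. Its row sums are at most $4tq^{t(t+1)/2}/\gamma'\lesssim S/K^2\le\beta$.

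Apply Proposition~\ref{prop:suff} to $\bG$. By \eqref{eq:block} it appends at most $N_1/(2R)$ rows, and their sums are at most $N_1/S\lesssim N_*/S\le\beta$. Dividing the result by a suitable $q^{C\lambda}$ gives a pooling matrix $\bA_1$ with at most $N_1/R$ rows, row sums at most $\beta$, and
\begin{equation}\label{eq:oneblock}
 \norm{\bz-\bx}_\infty\lesssim K\left(\frac{\dS}S+\norm{\bA_1(\bz-\bx)}_\infty\right)
 \quad\text{for all }\bx,\bz\in\R_+^{N_1}.
\end{equation}

Let $\bA$ be the block diagonal matrix formed from the matrices of all blocks. It has at most $N/R=M$ rows, and we pad it with zero rows. It is $\beta$-balanced. Restricting $\bx$ to a block does not increase $\dS$, so \eqref{eq:oneblock} and \eqref{eq:res} give the asserted bound up to the hidden factor. Finally, $q^\lambda=\exp\sqrt{\ln N_1\ln q}$. Here $\ln q\le7\ln R$, and $\ln N_1=O(\ln(SR))$ by \eqref{eq:block}. The hidden factor is therefore at most $\Lambda$ for a suitable $C_2$.
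\end{proof}

\subsection{Proof of the Hermitian Recovery Guarantee}\label{sub:herm}
We use two standard forms of B\'ezout's theorem in affine three-space over an algebraically closed field.
\begin{itemize}
\item[(B1)] An irreducible curve of degree $\delta$ that is not contained in a surface of degree $\delta'$ meets it in at most $\delta\delta'$ points, counted with multiplicity.
\item[(B2)] For any family of polynomials of degree at most $r$, where $r\ge1$, the degrees of the irreducible components of its common zero set sum to at most $r^3$ \cite[Proposition~2.3]{HS80}.
\end{itemize}
Let $q$ be a prime power and $\overline\F$ the algebraic closure of $\F_{q^2}$. Consider the surface
\[
 H=\{(x,y,z)\in\overline\F^{\,3}:\ z+z^q=x^{q+1}+y^{q+1}\}.
\]
Let $\mathcal P=H\cap\F_{q^2}^3$, and let $\mathcal L$ be the set of lines in $H$ that contain at least two points of $\mathcal P$. Each of these lines is defined over $\F_{q^2}$ and so contains exactly $q^2$ points of $\mathcal P$.

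\begin{Lemma}\label{lem:geo}
The set $\mathcal P$ projects onto $\F_{q^2}^2$ in its first two coordinates, and $|\mathcal P|=q^5$ and $|\mathcal L|=q^3(q+1)$. An irreducible curve of degree $\delta<q$ that does not belong to $\mathcal L$ contains at most $\delta(q+1)$ points of $\mathcal P$.
\end{Lemma}
\begin{proof}
For $x,y\in\F_{q^2}$ the element $x^{q+1}+y^{q+1}$ lies in $\F_q$ and has $q$ preimages under the trace $z\mapsto z+z^q$. This proves the statements on $\mathcal P$.

Substitute the line through $(x,y,z)\in\mathcal P$ with direction $(a,b,c)\in\F_{q^2}^3\setminus\{0\}$ into the equation of $H$. Comparing coefficients shows that it lies in $H$ exactly when
\[
 c=ax^q+by^q\qquad\text{and}\qquad a^{q+1}+b^{q+1}=0.
\]
This forces $a\ne0$, so we may take $a=1$. The equation $b^{q+1}=-1$ has $q+1$ solutions in $\F_{q^2}$. Every point of $\mathcal P$ is thus on $q+1$ lines of $\mathcal L$, and $|\mathcal L|=q^5(q+1)/q^2$.

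Let $\Gamma\notin\mathcal L$ be an irreducible curve of degree $\delta<q$. If $\Gamma\not\subseteq H$, the claim is (B1). Otherwise let $(x_0,y_0,z_0)$ be a smooth point of $\Gamma$. On $H$ we have the identity
\[
 z+z_0^q-x_0^qx-y_0^qy=x(x-x_0)^q+y(y-y_0)^q-(z-z_0)^q.
\]
Hence the affine function on the left vanishes on $\Gamma$ to order at least $q>\delta$ at this point. By (B1), $\Gamma$ lies in the plane that this function defines. Distinct smooth points give distinct planes, so $\Gamma$ is a line. Since $\Gamma\notin\mathcal L$, it contains at most one point of $\mathcal P$.
\end{proof}

\begin{Lemma}\label{lem:herm}
Let $r\ge1$ and $N\ge2$ be integers and $q>r^3$ a prime power. There is a pooling matrix with $N$ columns, at most $2q^{7r+12}N^{2/(r+2)}$ rows and a $(10q^4,\,2r^3q^{-5})$-inverse.
\end{Lemma}
\begin{proof}
\emph{Columns.} Put $\rho=\binom{r+2}2$. Let $Q$ be the least power of $q^2$ with $Q\ge q^5N^{1/\rho}$, so that $Q\le q^7N^{1/\rho}$. Let $W$ be the space of polynomials in $\F_Q[x,y,z]$ of degree at most $r$. The \emph{rank} of a set $Z\subseteq\mathcal P$ is the rank of the evaluation map $W\to\F_Q^Z$. Call $f\in W$ \emph{bad} if its zero set in $\mathcal P$ has rank at least $\rho$.

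The zero polynomial is bad. Indeed, $\mathcal P$ projects onto $\F_{q^2}^2$ and $r<q^2$, so the $\rho$ monomials in $x,y$ of degree at most $r$ are independent on $\mathcal P$. Every bad polynomial vanishes on some $\rho$ points whose evaluation functionals are independent. The proportion of bad polynomials is therefore at most $|\mathcal P|^\rho Q^{-\rho}\le1/N$. A greedy choice now gives distinct $f_1,\dots,f_N\in W$ such that no difference $f_n-f_j$ with $n\ne j$ is bad.

\emph{Pools.} For $p\in\mathcal P$ set $h_p(n)=f_n(p)$, and for $\ell\in\mathcal L$ set $h_\ell(n)=f_n|_\ell$. Each of these maps takes at most $Q^{r+1}$ values. Thus the number of rows in Lemma~\ref{lem:part} is at most $2q^5Q^{r+1}\le2q^{7r+12}N^{2/(r+2)}$. Choose
\[
 c_\ell=q^{-4},\qquad c_p=-q^{-6},\qquad b_\ell=\frac1{2|\mathcal L|},\qquad b_p=\frac1{2|\mathcal P|}.
\]
The weights sum to one, the coefficients sum to $(q+1)/q-1/q=1$, and
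\[
 \sum_i|c_i|/b_i=2q^2(q+1)^2+2q^4\le10q^4.
\]

\emph{Cancellation.} Let $f=f_n-f_j$ with $n\ne j$. Let $Z$ be its zero set in $\mathcal P$, and let $s$ be the number of lines of $\mathcal L$ on which it vanishes. The coefficients of the maps that agree on $n$ and $j$ sum to $q^{-6}(sq^2-|Z|)$. It suffices to prove
\begin{equation}\label{eq:cancel}
 \big||Z|-sq^2\big|\le r^3(q+1).
\end{equation}
Let $I$ be the space of polynomials over $\overline\F$ of degree at most $r$ that vanish on $Z$, and let $Y\supseteq Z$ be its common zero set. Since $f$ is not bad and rank is unchanged by field extension, $I$ has codimension less than $\rho$. Suppose that $Y$ had a component of dimension at least two. Two of the three coordinates would be algebraically independent on it. The $\rho$-dimensional space of polynomials of degree at most $r$ in these two coordinates would then meet $I$ only in zero, a contradiction. So the components of $Y$ are curves and points, and by (B2) their degrees sum to at most $r^3<q$.

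If $f$ vanishes on $\ell\in\mathcal L$, then $\ell$ has $q^2>r$ points in $Z$. Hence $\ell\subseteq Y$, and $\ell$ is a component of $Y$. Conversely, $f\in I$ vanishes on every component of $Y$. Exactly $s$ components therefore belong to $\mathcal L$, and $s\le r^3$. Together they contain between $sq^2-\binom s2$ and $sq^2$ points of $Z$. By Lemma~\ref{lem:geo} the other components contain at most $r^3(q+1)$ points of $Z$. Since $\binom s2\le r^3q$, this proves \eqref{eq:cancel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:herm}]
Let $r=4k$, and let $q$ be the least power of two that exceeds $\max\{r^3,S^{1/9}\}$. Lemma~\ref{lem:herm} gives a pooling matrix with a $(\gamma,\varepsilon)$-inverse, where $\gamma=O_k(S^{4/9})$ and $\varepsilon=O_k(S^{-5/9})$. Proposition~\ref{prop:suff} and \eqref{eq:res} yield the error bound. The number of rows is at most
\[
 2q^{7r+12}N^{1/(2k)}+3C_0S\ln(eN/S).
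\]
Since $q\le2r^3S^{1/9}$ and $S\ge2$, this is at most $N^{1/k}$ for all $N\ge S^{C(k)}$ if $C(k)$ is large enough.
\end{proof}

\subsection{Proof of the Bounds for Standard Designs}\label{sub:bench}
\begin{proof}[Proof of Proposition~\ref{prop:bench}]
(1) We use the Reed--Solomon design of \cite{KS64,DeV07}. Let $q$ be the power of two with $\sqrt S\le q<2\sqrt S$, and let $r=\lfloor\ln N/\ln q\rfloor$. Choose $N$ distinct polynomials $f_n$ over $\F_q$ of degree at most $r$. For $i\in\F_q$ set $h_i(n)=f_n(i)$ and $c_i=b_i=1/q$. Lemma~\ref{lem:part} gives a pooling matrix with $q^2<4S$ rows and a $(q,r/q)$-inverse. Now apply Proposition~\ref{prop:suff} and \eqref{eq:res}.

(2) The supports $T_j$ of the columns are independent uniform $D$-subsets of $[M]$. Condition on $T_1$, and set
\[
 u_1=1,\qquad u_j=-\frac{M|T_1\cap T_j|}{(N-1)D}\quad\text{for }j\ge2.
\]
Since $\mathbb E|T_1\cap T_j|=D^2/M$, we have $\mathbb E\sum_{j\ge2}|u_j|=D$. Further,
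\[
 \mathbb E(\bA\bu)_m=A_{m,1}-\frac M{D^2}\sum_{m'\in T_1}\mathbb P(m,m'\in T_2).
\]
The term $m'=m$, if present, cancels $A_{m,1}$. Every other probability is at most $D^2/M^2$, so $\norm{\mathbb E\bA\bu}_\infty\le D/M$. Independence and $|T_1\cap T_j|^2\le D|T_1\cap T_j|$ give
\[
 \mathbb E\norm{\bA\bu-\mathbb E\bA\bu}_2^2\le\sum_{j\ge2}\frac{\mathbb Eu_j^2}D\le\frac M{N-1}\le\frac1{M^2}.
\]
By Markov's inequality, with probability at least $1-\frac1{10}-\frac1{16}>\frac45$ we have both $\sum_{j\ge2}|u_j|\le10D$ and $\norm{\bA\bu}_\infty\le5D/M$. Any factor $K$ achieved by a decoder satisfies \eqref{eq:sparse} and hence \eqref{eq:dual}. On this event, $1\le5KD/M+20KD/(S-1)\le25KD/(S-1)$.
\end{proof}

\end{document}
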